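\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{{\bf A Simple Hardness Proof for Low-Rank Matrix Completion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In low-rank matrix completion, one seeks a matrix of small rank that matches a given set of entries, exactly or approximately. Chawin and Haviv (MFCS,~2025) proved that for large $d$ and for $\eps \in [2^{-O(d)},\frac17]$, it is $\NP$-hard to tell whether a partial matrix has a positive semi-definite completion of rank $d$, or requires rank $\Omega(\frac{d}{\eps^2 \log(1/\eps)})$ even when each entry may be off by $\eps$. They obtained an analogous theorem for completions with bounded entries.

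We give a short proof of both theorems, which yields a gap of $d$ versus $2^{d/2}$ for every $\eps \in [0,\frac17]$. The reduction maps a graph to its signed incidence matrix with the zeros erased, and both of its directions rest on the standard volume bounds for nets. Line digraphs, rank bounds for perturbed identity matrices, and John's theorem are not needed. The only result used without proof is Huang's 2013 hardness theorem for graph coloring, on which the original proof depends as well.
\end{abstract}

\section{Introduction}

A {\em partial matrix} is a matrix whose entries are either real numbers, called the observed entries, or the symbol $\perp$. An {\em $\eps$-completion} of it is a real matrix of the same size that differs from each observed entry by at most $\eps$, and a {\em completion} is a $0$-completion. Finding a completion of low rank is a basic task in statistics and machine learning, where the solution is often expected to be positive semi-definite or to have bounded entries.

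Cand\`es and Recht~\cite{CR09} showed that the task is tractable when sufficiently many random entries of an incoherent low-rank matrix are observed. For entries chosen by an adversary, $\NP$-hardness goes back to Peeters~\cite{Peeters96} (see also~\cite{ELV13}). Hardt, Meka, Raghavendra, and Weitz~\cite{HMRW14} studied algorithms that may both increase the rank and perturb the entries. In the positive semi-definite case, they proved $\NP$-hardness for a rank gap of $d$ versus $2d$ with an error polynomially small in $d$. For bounded entries, their results were conditional on coloring conjectures. Chawin and Haviv obtained an exponential gap for exact positive semi-definite completions in~\cite{CH23}, and then handled errors as large as $\frac17$, in both settings, in~\cite{CH25}. The latter work is the subject of this paper.

A second route to these results has opened recently. Fei, Minzer, and Wang~\cite{FMW26} proved the $4$-to-$1$ Games Conjecture, and deduced that coloring a $3$-colorable graph with any constant number of colors is $\NP$-hard (see also~\cite{OpenAI26}). Through the conditional reductions in~\cite{HMRW14,CH25}, this gives hardness for rank $3$ versus any constant rank, which is more than is proved in~\cite{CH25} or here. On that route, however, the difficulty passes to the new coloring theorem, whose proof in~\cite{FMW26} takes about a hundred pages. We show that the theorems of~\cite{CH25} follow in a few elementary steps from what was known about coloring in 2013.

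\subsection{Our Contribution}

We consider the two gap problems of~\cite{CH25}. In both, $d<g$ are fixed positive integers, $\eps \in [0,1)$ is a fixed real number, and $\mu(B) \geq 1$ is the coherence of $B$ (see Definition~\ref{def:coherence}).

\begin{definition}[The $(d,g,\eps)$-PSD-Completion Problem]
The input is a square partial matrix $A$ with observed entries in $[-1,1]$, and the goal is to decide which of the following holds.
\begin{itemize}
  \item $\YES$: $A$ has a positive semi-definite completion $B$ with $\mu(B)=1$ and $\rank(B) \leq d$.
  \item $\NO$: All positive semi-definite $\eps$-completions of $A$ have rank at least $g$.
\end{itemize}
\end{definition}

\begin{definition}[The $(d,g,\eps,\theta)$-Completion Problem]
For a fixed $\theta \geq 1$, the input is a square partial matrix $A$ with observed entries in $[-\theta,\theta]$, and the goal is to decide which of the following holds.
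\begin{itemize}
  \item $\YES$: $A$ has a completion $B$ with entries in $[-\theta,\theta]$, $\mu(B)=1$, and $\rank(B) \leq d$.
  \item $\NO$: All $\eps$-completions of $A$ with entries in $[-\theta,\theta]$ have rank at least $g$.
\end{itemize}
\end{definition}

The next statement collects Theorems~1.2, 1.3, 1.5, and~1.6 of~\cite{CH25}. The $O$ and $\Omega$ notations hide suitable absolute constants.

\begin{theorem}[\cite{CH25}]\label{thm:CH}
If $d$ is large enough, then $(d,g,\eps)$-PSD-Completion and $(d,g,\eps,\theta)$-Completion are $\NP$-hard in each of the following regimes.
\begin{enumerate}
  \item $\eps \in [2^{-O(d)},\frac17]$, $\theta \in [1,2^{2^{O(d)}}]$, and $g = O(\frac{d}{\eps^2 \log(1/\eps)})$.
  \item $\eps \in [0,2^{-\Omega(d)}]$, $\theta \in [1,2^{2^{o(d)}}]$, and $g = 2^{(1-o(1)) \cdot d/2}$.
\end{enumerate}
\end{theorem}

Our proof treats both problems and both regimes at once. It attains the gap of the second regime with the error of the first.

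\begin{theorem}[Simplified]\label{thm:intro}
If $d$ is large enough, then $(d,g,\eps)$-PSD-Completion and $(d,g,\eps,\theta)$-Completion are $\NP$-hard whenever
\[ \eps \in [0,\tfrac17], \qquad \theta \in [1,2^{2^{d/50}}], \qquad \text{and} \qquad d < g \leq 2^{d/2}. \]
\end{theorem}

This contains Theorem~\ref{thm:CH}, because $\frac{d}{\eps^2 \log(1/\eps)} \leq 2^{d/2}$ for $\eps \in [2^{-d/5},\frac17]$ and large $d$. The general form, Theorem~\ref{thm:main}, also covers the precise parameter ranges behind Theorem~\ref{thm:CH}, as we verify in Section~\ref{sec:ranges}. Our argument bypasses the $\eps$-orthogonality dimension and the Graph Fitness problem introduced in~\cite{CH25}, and it does not reprove the results on these graph notions.

\subsection{Proof Technique}

The customary way to encode a graph as a partial matrix is to place ones on the diagonal and zeros at adjacent pairs~\cite{Peeters96,HMRW14,CH23,CH25}. A $k$-coloring then gives a completion of rank $k$, while a bounded completion of rank $r$ gives a coloring with roughly $2^{O(r)}$ colors. A coloring gap of $k$ versus $K$ thus becomes a rank gap of $k$ versus about $\log K$, which is empty unless $K$ is at least exponential in $k$. This is the obstacle addressed in~\cite{CH25}. That proof starts from the coloring hardness of Krokhin, Opr\v{s}al, Wrochna, and \v{Z}ivn\'y~\cite{KOWZ23}, itself derived from a theorem of Huang~\cite{Huang13}. It passes to a line digraph, applies a theorem of Poljak and R\"odl~\cite{PR81}, and colors each vertex by a set of nearly orthogonal vectors. The sizes of these sets are controlled by rank bounds of Alon~\cite{Alon03}, and bounded completions are factored by means of John's theorem.

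We change the encoding so that the obstacle does not arise. To extract a coloring from vectors, it is enough that adjacent vertices get vectors that are {\em far apart}. This is much cheaper than orthogonality, since dimension $O(\log k)$ accommodates $k$ unit vectors at pairwise distance at least $\frac13$. A partial matrix can express such an inequality with one extra vector. Indeed, in dimension at least $3$, two unit vectors $x_u,x_v$ are at distance at least $\frac13$ if and only if some unit vector $x_e$ satisfies
\[ \langle x_u,x_e \rangle = \tfrac16 \qquad \text{and} \qquad \langle x_v,x_e \rangle = -\tfrac16 . \]
We prescribe these two values for every edge $e=(u,v)$. They remain separated under an error of $\frac17$, so in every $\frac17$-completion the rows of $u$ and $v$ are far apart, and rounding the rows to a net colors the graph properly. The logarithm now appears on both sides, and a coloring gap of $k$ versus $K$ becomes a rank gap of $O(\log k)$ versus $\Omega(\log K)$. Huang's gap, with $K = 2^{\Omega(k^{1/3})}$, is therefore already enough.

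The ingredients have precedents. Partial matrices with a row for each vertex and a column for each biclique, whose completions color the graph, were used in learning theory by Alon, Hanneke, Holzman, and Moran~\cite{AHHM21}. Our vector assignment is a geometric analogue of the fact that $\lceil \log k \rceil$ cuts cover the edges of a $k$-colorable graph~\cite{HHM77}. Rounding a low-rank completion to a net comes from~\cite{HMRW14} and is also used in~\cite{CH25}. We take the net in the infinity norm, as in the study of approximate rank~\cite{ALSV13}, which spares us a factorization. Lastly, we obtain coherence $1$ by combining the disjoint copies used in~\cite{HMRW14,CH25} with the familiar construction of tight frames from group orbits~\cite{VW05}.

\subsection{Outline}

Section~\ref{sec:prel} proves two standard facts, on coherence and on nets. Section~\ref{sec:incidence} defines the partial incidence matrix of a graph and relates the ranks of its completions to the chromatic number. Section~\ref{sec:hard} deduces the hardness results.

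\section{Preliminaries}\label{sec:prel}

Logarithms are binary. Graphs are finite and simple, and $\chi(G)$ is the chromatic number of $G$.

\subsection{Linear Algebra}

We write $\|x\|$ for the Euclidean norm of a vector, and $\|\cdot\|_\infty$ for the largest absolute value of an entry of a vector or a matrix. A matrix $B$ is {\em positive semi-definite} if it is a Gram matrix, that is, $B_{i,j} = \langle x_i,x_j \rangle$ for some real vectors $x_i$. In that case, $\|B\|_\infty = \max_i B_{i,i}$ by the Cauchy--Schwarz inequality.

\begin{definition}[Coherence]\label{def:coherence}
Let $B \in \R^{n \times n}$ be a symmetric matrix of rank $d \geq 1$, and let $P$ be the orthogonal projection onto its column space. The {\em coherence} of $B$ is $\mu(B) = \frac{n}{d} \cdot \max_i \|Pe_i\|^2$, where $e_1,\ldots,e_n$ is the standard basis.
\end{definition}

For a square partial matrix $A$, let $A^{(d)}$ be the partial matrix with $2^d \cdot d!$ copies of $A$ as its diagonal blocks and with $\perp$ everywhere else.

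\begin{lemma}\label{lemma:copies}
If the Gram matrix of some unit vectors in $\R^d$ is a completion of $A$, then $A^{(d)}$ has a positive semi-definite completion $B$ with $\rank(B)=d$, $\mu(B)=1$, and $\|B\|_\infty=1$.
\end{lemma}

\begin{proof}
Let $(x_i)$ be the given vectors. Index the copies of $A$ by the $d \times d$ signed permutation matrices $Q$, and use the vectors $(Qx_i)$ for copy $Q$. Let $X \in \R^{n \times d}$ have all these unit vectors as its rows. Each $Q$ is orthogonal, so $B = XX^t$ is a completion of $A^{(d)}$, and $\|B\|_\infty=1$.

Negating a column of $X$, or swapping two columns, merely permutes the rows. Hence the columns are pairwise orthogonal and have equal norms, that is, $X^tX = \frac{n}{d} \cdot I$. It follows that $B$ has rank $d$ and that $P = \frac{d}{n} \cdot B$ is the orthogonal projection onto its column space. As $\|Pe_i\|^2 = P_{i,i} = \frac{d}{n}$ for all $i$, we get $\mu(B)=1$.
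\end{proof}

\subsection{Nets}

\begin{lemma}\label{lemma:net}
Let $D$ be a closed ball of radius $\rho>0$ in an $r$-dimensional real normed space, and let $\eta>0$. There is a set $N \subseteq D$ whose points are at pairwise distance at least $\eta$, such that each point of $D$ is at distance less than $\eta$ from a point of $N$, and
\[ \Big( \frac{\rho}{\eta} \Big)^r \leq |N| \leq \Big( \frac{2\rho}{\eta}+1 \Big)^r . \]
\end{lemma}

\begin{proof}
If the points of $N \subseteq D$ are at pairwise distance at least $\eta$, then the open balls of radius $\eta/2$ around them are disjoint and lie in a ball of radius $\rho+\eta/2$. Comparing volumes gives the upper bound. Take such a set $N$ of maximum size. No point can be added to it, so the open balls of radius $\eta$ around its points cover $D$. Comparing volumes again gives the lower bound.
\end{proof}

\section{Partial Incidence Matrices of Graphs}\label{sec:incidence}

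Throughout this section, $q \geq 2$ is an integer. Only the case $q=3$ is needed for Theorem~\ref{thm:intro}.

\begin{definition}[Partial Incidence Matrix]
Let $G=(V,E)$ be a graph, and orient each edge arbitrarily. The partial matrix $A = A_q(G)$ has its rows and its columns indexed by $V \cup E$. Its diagonal entries are $1$, for each edge $e=(u,v)$ it has
\[ A_{u,e} = A_{e,u} = \frac{1}{2q} \qquad \text{and} \qquad A_{v,e} = A_{e,v} = -\frac{1}{2q}, \]
and its remaining entries are $\perp$.
\end{definition}

\subsection{From Colorings to Completions}

\begin{lemma}\label{lemma:complete}
If $d \geq 3$ and $\chi(G) \leq q^{d-1}$, then the Gram matrix of some unit vectors in $\R^d$ is a completion of $A_q(G)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:net}, the Euclidean unit ball of $\R^{d-1}$ contains $q^{d-1}$ points at pairwise distance at least $1/q$. Append to each of them a coordinate that makes it a unit vector of $\R^d$, noting that no distance decreases. Using these vectors as the colors of a proper coloring, we obtain unit vectors $(x_v)_{v \in V}$ with $\|x_u-x_v\| \geq 1/q$ for all adjacent $u$ and $v$.

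For an edge $e=(u,v)$, put
\[ z = \frac{x_u-x_v}{q \cdot \|x_u-x_v\|^2}, \]
so that $\|z\| \leq 1$. Since $\langle x_u,x_u-x_v \rangle = -\langle x_v,x_u-x_v \rangle = \frac12 \|x_u-x_v\|^2$, we have $\langle x_u,z \rangle = \frac{1}{2q}$ and $\langle x_v,z \rangle = -\frac{1}{2q}$. As $d \geq 3$, some unit vector $w$ is orthogonal to both $x_u$ and $x_v$. Then $x_e = z + \sqrt{1-\|z\|^2} \cdot w$ is a unit vector with the two required inner products.
\end{proof}

\subsection{From Completions to Colorings}

In the following lemma, the matrix $B$ need not be symmetric.

\begin{lemma}\label{lemma:sound}
Let $\eps \in [0,\frac{1}{2q+1}]$. Every $\eps$-completion $B$ of $A_q(G)$ satisfies
\[ \chi(G) \leq \big( 10q^2 \cdot \|B\|_\infty + 1 \big)^{\rank(B)} . \]
\end{lemma}

\begin{proof}
Put $\eta = \frac{1}{5q^2}$, and note that $\frac{1}{2q}-\eps \geq \frac{1}{2q(2q+1)} \geq \eta$. Equip the row space of $B$ with the norm $\|\cdot\|_\infty$. The rows of $B$ lie in the ball of radius $\|B\|_\infty$ around the origin. Let $N$ be the set provided by Lemma~\ref{lemma:net} for this ball and $\eta$, and color each vertex of $G$ by a point of $N$ at distance less than $\eta$ from its row.

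The rows of two vertices of the same color are at distance less than $2\eta$. On the other hand, every edge $e=(u,v)$ satisfies $B_{u,e} \geq \eta$ and $B_{v,e} \leq -\eta$, so the rows of $u$ and $v$ are at distance at least $2\eta$. The coloring is thus proper, and $\chi(G) \leq |N|$ is the claimed bound.
\end{proof}

\section{Hardness Results}\label{sec:hard}

Our reduction starts from the following theorem of Huang.

\begin{theorem}[\cite{Huang13}]\label{thm:Huang}
There is an absolute constant $\alpha>0$ such that for all large enough integers $k$, it is $\NP$-hard to distinguish graphs $G$ with $\chi(G) \leq k$ from graphs $G$ with $\log \chi(G) \geq \alpha \cdot k^{1/3}$.
\end{theorem}

\subsection{Low-Rank Matrix Completion}

\begin{theorem}\label{thm:main}
The following holds for all large enough integers $d$. Let $q \geq 2$ and $g>d$ be integers, and let $\eps \in [0,\frac{1}{2q+1}]$ and $\theta \geq 1$ be real numbers, such that
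\[ g \cdot \log(2\theta) \leq q^{0.33d}. \]
Then $(d,g,\eps)$-PSD-Completion and $(d,g,\eps,\theta)$-Completion are $\NP$-hard.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:Huang} with $k = q^{d-1}$, and map a graph $G$ to the partial matrix $A_q(G)^{(d)}$. Since $d$ and $q$ are fixed, this takes polynomial time. If $\chi(G) \leq k$, then by Lemmas~\ref{lemma:complete} and~\ref{lemma:copies}, the output is a $\YES$ instance of both problems.

Suppose next that, for one of the two problems, the output is not a $\NO$ instance. Restricting to a single diagonal block gives an $\eps$-completion $B$ of $A_q(G)$, of rank less than $g$, which is positive semi-definite or satisfies $\|B\|_\infty \leq \theta$. In the first case, $\|B\|_\infty = \max_i B_{i,i} \leq 1+\eps$. Thus $\|B\|_\infty \leq 2\theta$ in both cases, and Lemma~\ref{lemma:sound} yields
\[ \log \chi(G) \leq g \cdot \log(21q^2\theta) \leq q^3 \cdot g \cdot \log(2\theta) \leq q^{0.33d+3} < \alpha \cdot q^{(d-1)/3} = \alpha \cdot k^{1/3}. \]
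Here, the second inequality uses $\log(21q^2) \leq q^3$, and the last holds for all $q \geq 2$ once $d$ exceeds an absolute constant. Therefore, every graph with $\log\chi(G) \geq \alpha \cdot k^{1/3}$ is mapped to a $\NO$ instance of both problems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Take $q=3$ in Theorem~\ref{thm:main}, so that $\frac{1}{2q+1} = \frac17$. Since $0.33 \cdot \log 3 > 0.523$, we have $g \cdot \log(2\theta) \leq 2^{0.52d+1} \leq 3^{0.33d}$ for large $d$.
\end{proof}

\subsection{The Precise Parameter Ranges}\label{sec:ranges}

We end by checking that Theorem~\ref{thm:main} also contains the detailed form of Theorem~\ref{thm:CH}, given in Corollaries~4.14 and~4.15 of~\cite{CH25}. These assume, for some absolute constant $c>0$, that $d$ is large, $g>d$, $\theta \geq 1$, and either
\begin{enumerate}
  \item $0 \leq \eps \leq \frac{1}{3\sqrt{g}}$ and $g^2 \cdot \max(\log\theta,d) \leq c^2 \cdot 2^d/\sqrt{d}$, or
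  \item $\frac{1}{3\sqrt{g}} \leq \eps \leq \frac16$, $\log\theta \leq 2^{cd}$, and $g \cdot \eps^2 \log(1/\eps) \leq cd$.
\end{enumerate}
They conclude hardness for rank $d$ and error $\eps' = \frac{\eps}{1+\eps}$, with a $\NO$ threshold of at most $g$ and, in the bounded setting, an entry bound of at most $\theta^2$. To recover them, it suffices to exhibit $q$ with $\eps' \leq \frac{1}{2q+1}$ and $g \cdot \log(2\theta^2) \leq q^{0.33d}$. Let $c = \frac{1}{100}$ and let $d$ be large.

In the first case, $\eps' \leq \frac{1}{19}$ and
\[ g \cdot \log(2\theta^2) \leq 3g^2 \cdot \max(\log\theta,d) \leq 2^d \leq 9^{0.33d}, \]
so $q=9$ works. In the second case, $\eps' \leq \frac17$. Moreover, $g\eps^2 \geq \frac19$ forces $\log(1/\eps) \leq 9cd$, whence $g \leq d/\eps^2 \leq d \cdot 2^{18cd}$ and
\[ g \cdot \log(2\theta^2) \leq 3d \cdot 2^{19cd} \leq 3^{0.33d}, \]
so $q=3$ works.

Finally, for positive semi-definite completions, the constants hidden in the first regime of Theorem~\ref{thm:CH} may be chosen arbitrarily. Given any $\eps \in (0,\frac17]$, let $q \geq 3$ be the largest integer with $\eps \leq \frac{1}{2q+1}$. Then $1/\eps < 2q+3 \leq q^2$, so Theorem~\ref{thm:main}, with $\theta=1$, applies whenever $d < g \leq (1/\eps)^{0.165d}$.

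\begin{thebibliography}{99}

\bibitem{Alon03}
N.~Alon.
\newblock Problems and results in extremal combinatorics--I.
\newblock {\em Discrete Math.}, 273:31--53, 2003.

\bibitem{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
\newblock A theory of PAC learnability of partial concept classes.
\newblock In {\em Proc. 62nd FOCS}, 2021.

\bibitem{ALSV13}
N.~Alon, T.~Lee, A.~Shraibman, and S.~Vempala.
\newblock The approximate rank of a matrix and its algorithmic applications.
\newblock In {\em Proc. 45th STOC}, 2013.

\bibitem{CR09}
E.~J. Cand\`es and B.~Recht.
\newblock Exact matrix completion via convex optimization.
\newblock {\em Found. Comput. Math.}, 9(6):717--772, 2009.

\bibitem{CH23}
D.~Chawin and I.~Haviv.
\newblock Improved NP-hardness of approximation for orthogonality dimension and minrank.
\newblock {\em SIAM J. Discrete Math.}, 37(4), 2023. arXiv:2301.00732.

\bibitem{CH25}
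D.~Chawin and I.~Haviv.
\newblock New hardness results for low-rank matrix completion.
\newblock In {\em Proc. 50th MFCS}, LIPIcs 345, Article 37, 2025.
\newblock Statement numbers refer to arXiv:2506.18440.

\bibitem{ELV13}
M.~Eisenberg-Nagy, M.~Laurent, and A.~Varvitsiotis.
\newblock Complexity of the positive semidefinite matrix completion problem with a rank constraint.
\newblock In {\em Discrete Geometry and Optimization}. Springer, 2013. arXiv:1203.6602.

\bibitem{FMW26}
Y.~Fei, D.~Minzer, and S.~Wang.
\newblock On the hardness of $4$-to-$1$ games with perfect completeness.
\newblock arXiv:2610.12378, 2026.

\bibitem{HHM77}
F.~Harary, D.~Hsu, and Z.~Miller.
\newblock The biparticity of a graph.
\newblock {\em J. Graph Theory}, 1(2):131--133, 1977.

\bibitem{HMRW14}
M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz.
\newblock Computational limits for matrix completion.
\newblock In {\em Proc. 27th COLT}, 2014. arXiv:1402.2331.

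\bibitem{Huang13}
S.~Huang.
\newblock Improved hardness of approximating chromatic number.
\newblock In {\em Proc. APPROX--RANDOM}, 2013. arXiv:1301.5216.

\bibitem{KOWZ23}
A.~Krokhin, J.~Opr\v{s}al, M.~Wrochna, and S.~\v{Z}ivn\'y.
\newblock Topology and adjunction in promise constraint satisfaction.
\newblock {\em SIAM J. Comput.}, 52(1):38--79, 2023.

\bibitem{OpenAI26}
OpenAI.
\newblock Hardness of finding large independent sets in three-colorable graphs.
\newblock Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{Peeters96}
R.~Peeters.
\newblock Orthogonal representations over finite fields and the chromatic number of graphs.
\newblock {\em Combinatorica}, 16(3):417--431, 1996.

\bibitem{PR81}
S.~Poljak and V.~R\"odl.
\newblock On the arc-chromatic number of a digraph.
\newblock {\em J. Combin. Theory Ser. B}, 31(2):190--198, 1981.

\bibitem{VW05}
R.~Vale and S.~Waldron.
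\newblock Tight frames and their symmetries.
\newblock {\em Constr. Approx.}, 21(1):83--112, 2005.

\end{thebibliography}

\end{document}
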